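# An asymptotically sharp inapproximability result for the critical stepsize of the gradient-push algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-push algorithm minimizes a sum of local costs held by agents on a directed graph. For $\mu$-strongly convex and $L$-smooth local costs, Choi, Choi and Kim gave an explicit lower bound $\alpha_0$ for the critical constant stepsize $\alpha_{GP}$ and raised the problem of finding a sharp one. We show that, for large $L/\mu$, no algorithm essentially improves the worst-case approximation ratio of their bound, even if it reads the whole graph and all the costs. We work with regular directed graphs, uniform weights and four scalar piecewise quadratic costs. In this class $\alpha_0=2/(L+\mu)$ and $2/L\le\alpha_{GP}\le2/\mu$. If $L/\mu\ge5000\,\varepsilon^{-4}$, no algorithm distinguishes $\alpha_{GP}\le(2+\varepsilon)/L$ from $\alpha_{GP}\ge(2-\varepsilon)/\mu$. We also prove that, for fixed rational $\mu,L,\alpha$, convergence in this class is undecidable exactly when $2/L<\alpha<1/\mu$.

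## 1. Introduction

Consider $n$ agents on a directed graph who wish to solve
$$\min_x\ f(x)=\sum_{i=1}^nf_i(x),$$
where agent $i$ knows only $f_i$. Given a column stochastic matrix $W$ supported on the graph, the gradient-push algorithm of Nedić and Olshevsky [14] starts from $x_i(0)$ and $y_i(0)=1$ and iterates
$$
\begin{aligned}
w_i(t+1)&=\sum_jW_{ij}x_j(t),& y_i(t+1)&=\sum_jW_{ij}y_j(t),\\
z_i(t+1)&=\frac{w_i(t+1)}{y_i(t+1)},& x_i(t+1)&=w_i(t+1)-\alpha\nabla f_i(z_i(t+1)).
\end{aligned}\tag{1.1}
$$

For $L$-smooth costs with a strongly convex sum, Choi, Kim and Yun [6] proved linear convergence to an $O(\alpha)$-neighborhood of the minimizer for stepsizes of order $1/L^2$. Choi, Choi and Kim [5] extended the range to
$$\alpha\le\alpha_0=\min_k\frac{2n\pi_k}{L_k+\mu_k}$$
when each $f_k$ is $\mu_k$-strongly convex and $L_k$-smooth. Here $\pi$ is the Perron vector of $W$. They also introduced the critical stepsize $\alpha_{GP}$ of a given problem and raised the question of bounding it sharply from below. This matters for their hybrid method, whose first phase runs (1.1) with a large stepsize.

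A bound depending only on $W,\mu,L$ cannot be much better than $\alpha_0$. For doubly stochastic $W$, the costs $f_i=Lx^2/2$ already give $\alpha_{GP}=2/L$. Other problems have a far larger critical stepsize, so the following question remains.

**Question.** Can a procedure that inspects the graph and the costs return a lower bound for $\alpha_{GP}$ with a substantially better approximation guarantee than $\alpha_0$?

Recent work on stepsize limits for related methods treats the worst case over a class of functions [7, 16] or gives certificates for quadratic costs [17]. It does not address this question. We answer it in the negative, with no restriction on running time.

### 1.1. New results for the critical stepsize

Fix rational numbers $0<\mu<L$ and put $\kappa=L/\mu$. We use the four costs
$$f^{a,b}(x)=\tfrac a2\,x_+^2+\tfrac b2\,x_-^2,\qquad a,b\in\{\mu,L\},\quad x\in\mathbb R,$$
where $x_\pm=\max(\pm x,0)$. Each is $\mu$-strongly convex and $L$-smooth. An *instance* is a graph with costs satisfying two assumptions.

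**Assumption 1.** The graph is strongly connected and has a loop at every vertex. All in-degrees and out-degrees are equal, and every nonzero weight $W_{ij}$ is the reciprocal of this degree.

**Assumption 2.** Every $f_i$ is one of the four costs $f^{a,b}$.

For an instance we have $y_i(t)=1$, the minimizer is $0$, and the bound of [5] with constants $\mu,L$ is $\alpha_0=2/(L+\mu)$. The algorithm becomes
$$z(1)=Wx(0),\qquad z(t+1)=T_\alpha(z(t)),\qquad T_\alpha(z)=W\big(z-\alpha\nabla F(z)\big),$$
where $\nabla F(z)=(f_i'(z_i))_i$. Since $T_\alpha$ is positively homogeneous, a bounded neighborhood of $0$ attracts all trajectories only if they all tend to $0$. We therefore use the definition of [5] in the following form.

**Definition 1.1.** An instance is *stable at* $\alpha$ if there are $C$ and $\varrho<1$ with $\|z(t)\|\le C\varrho^t\|x(0)\|$ for all $x(0)$ and $t\ge1$. Its *critical stepsize* $\alpha_{GP}$ is the supremum of the $\bar\alpha$ such that it is stable at every $\alpha\in(0,\bar\alpha]$. A trajectory *diverges exponentially* if $\liminf_t\|z(t)\|^{1/t}>1$.

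Every instance satisfies the elementary bounds $2/L\le\alpha_{GP}\le2/\mu$ (Proposition 2.1). Our main theorem says that, for large $\kappa$, the two ends of this interval cannot be told apart. Recall that it is undecidable whether a two-counter machine started with zero counters halts [12].

**Theorem 1.2.** *Let $\varepsilon\in(0,1)$ be rational and $\kappa\ge5000\,\varepsilon^{-4}$. There is an algorithm that turns a two-counter machine $\mathcal M$ into an instance with the following properties.*

1. *If $\mathcal M$ halts, the instance is stable at every $\alpha\in(0,(2-\varepsilon)/\mu]$.*
2. *If $\mathcal M$ does not halt, then for $\alpha=(2+\varepsilon)/L$ and standard Gaussian $x(0)$, the trajectory diverges exponentially with probability at least $1-\varepsilon$.*

A *safe rule* is an algorithm that terminates on every instance and returns a rational number $\hat\alpha\le\alpha_{GP}$.

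**Corollary 1.3.** *Under the hypotheses of Theorem 1.2, for every safe rule there is an instance with*
$$\alpha_{GP}\ge\frac{2-\varepsilon}{\mu}\qquad\text{and}\qquad\hat\alpha\le\frac{2+\varepsilon}{L}\le(1+\varepsilon)\alpha_0 .$$

The formula $\alpha_0$ always delivers at least a fraction $1/(\kappa+1)$ of $\alpha_{GP}$. By Corollary 1.3, no safe rule guarantees more than a fraction $(1+O(\kappa^{-1/4}))/\kappa$. Thus the bound of [5] is asymptotically optimal among all computable bounds, including its leading constant.

### 1.2. The stepsizes at which convergence is undecidable

For a single stepsize we obtain a complete classification, for every condition number.

**Theorem 1.4.** *Fix a rational $\alpha>0$. The problem of deciding whether a given instance is stable at $\alpha$ is undecidable if and only if*
$$2/L<\alpha<1/\mu .$$
*For such $\alpha$, there is no computable function $B$ such that $\sup_t\|z(t)\|\le B(n)\|x(0)\|$ for all $x(0)$ and all $n$-agent instances that are stable at $\alpha$.*

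The second statement shows that the explicit prefactor $V_\alpha$ in the convergence estimate of [5] has no computable counterpart in this range.

| Stepsize | Stability under Assumptions 1 and 2 | Reference |
|---|---|---|
| $\alpha\le2/(L+\mu)$ | always stable | [5] |
| $\alpha\le2/L$ | stable, unless $\alpha=2/L$ and all $f_i=f^{L,L}$ | Proposition 2.1 |
| $2/L<\alpha<1/\mu$ | undecidable | Theorem 1.4 |
| $\alpha\ge1/\mu$ | decided by one spectral radius | Proposition 2.1 |

*Table 1. Stability of (1.1) at a fixed stepsize.*

Our hard instances are large directed graphs of large degree. We make no claim for symmetric weights, bounded degree or Push-DIGing. Non-quadratic costs are essential, since for quadratic costs stability is an eigenvalue problem.

The closest earlier result is due to Blondel, Bournez, Koiran and Tsitsiklis [3]. Starting from Hooper's immortality theorem [9], they proved that global stability of saturated linear systems and of continuous piecewise affine systems is undecidable. In optimization, Chatziafratis, Roughgarden and Wang [4] showed that online gradient descent can encode polynomial-space computations.

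The systems in [3] have freely chosen coefficients. Here the matrix is a uniform average and the nonlinearities are gradient steps on strongly convex functions. Moreover, one instance must behave correctly over a whole interval of stepsizes, and divergence must occur just above the contraction threshold.

The main new ingredient is an *amplifier*, a chain of layers of paired agents with quadratic costs. It magnifies the difference within a pair at a stepsize slightly above $2/L$, while it damps the mean of the pair for stepsizes almost up to $2/\mu$. We place it in a feedback loop with a circuit that acts on the differences. The circuit erases every signal if $\mathcal M$ halts and sustains a typical signal otherwise.

Several tools are borrowed. Pairing agents to realize negative weights is the standard lift of a signed graph [2, 8]. Our use of Chebyshev roots follows Young [18], with curvatures in place of stepsizes. The affine encoding of stacks comes from [11, 13, 15]. Lemma 4.1 is a version of Hooper's recursive construction (see also [10]) using Bennett's idea of undoing a computation [1]. We prove it because we need an explicit non-halting configuration.

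Section 2 states the intermediate results. Section 3 treats the decidable stepsizes and constructs amplifiers. Section 4 builds the circuit. Section 5 builds the instance and proves the main theorems. Section 6 gives two examples.

**Notation.**

- $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\|\cdot\|_2$ is the Euclidean norm.
- $\mathbf 1$ is the all-ones vector. Inequalities and $u_\pm$ are understood coordinatewise.
- For a cost $f_i$ we write $\varphi_i(x)=x-\alpha f_i'(x)$. Its slopes belong to $\{1-\alpha\mu,\,1-\alpha L\}$.

## 2. Intermediate results

We begin with the stepsizes outside the interval $(2/L,1/\mu)$. If $f_i=f^{a_i,b_i}$, put $A_+=\operatorname{diag}(a_i)$ and $A_-=\operatorname{diag}(b_i)$.

**Proposition 2.1.**

1. *Every instance is stable at every $\alpha<2/L$.*
2. *An instance is stable at $2/L$ if and only if some cost differs from $f^{L,L}$.*
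3. *For $\alpha\ge1/\mu$, an instance is stable at $\alpha$ if and only if $Q=W(\alpha A_--I)W(\alpha A_+-I)$ has spectral radius less than $1$. This fails for $\alpha\ge2/\mu$.*

For $\theta\in[0,1]$ define
$$
\begin{aligned}
P_\theta(\alpha)&=(1-\theta)(1-\alpha\mu)+\theta(1-\alpha L),\\
G_\theta(\alpha)&=(1-\theta)(1-\alpha\mu)-\theta(1-\alpha L).
\end{aligned}
$$
These will be the gains of one layer on means and on differences, when a fraction $\theta$ of its agents has curvature $L$.

**Definition 2.2.** Let $2/L<\alpha_-\le\alpha_+$ be rational. An *amplifier for* $(\alpha_-,\alpha_+)$ is a list of rationals $\theta_1,\dots,\theta_N\in[0,1]$ such that $P=\prod_jP_{\theta_j}$ and $G=\prod_jG_{\theta_j}$ satisfy
$$G(\alpha_-)>1,\qquad\max_{2/L\le\alpha\le\alpha_+}|P(\alpha)|<1 .$$

**Theorem 2.3.** *An amplifier exists in each of the following cases.*

- *Case 1: $\alpha_-=\alpha_+$ is a rational number in $(2/L,1/\mu)$.*
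- *Case 2: $\alpha_-=(2+\varepsilon)/L$ and $\alpha_+=(2-\varepsilon)/\mu$, where $\varepsilon\in(0,1)$ is rational and $\kappa\ge5000\,\varepsilon^{-4}$.*

Both results are proved in Section 3.

A *circuit* of width $k$ and depth $h$ is a map $\Phi=\Phi_h\circ\dots\circ\Phi_1$, where $\Phi_l(u)=B_lu_++B_l'u_-$ and $B_l,B_l'$ are rational $k\times k$ matrices. Circuits are positively homogeneous. The next result is proved in Section 4.

**Theorem 2.4.** *From $\mathcal M$ and a rational $\tau\in(0,1)$ one can compute a circuit $\Phi$ of width $k\ge9$ and an integer $\Gamma_0\ge2$ with the following properties.*

1. *If $\mathcal M$ halts, some iterate of $\Phi$ is identically zero.*
2. *Suppose that $\mathcal M$ does not halt. Let $\Gamma\ge\Gamma_0$ and*
$$X(j+1)=\Gamma\big(\Phi(X(j))+b(j)\big),\qquad\|b(j)\|\le\nu .\tag{2.1}$$
*If $\omega=|X_1(0)|$ is positive and satisfies $\omega\ge\Gamma_0\nu$ and $\omega\ge\tau\max_{2\le a\le9}|X_a(0)|$, then $\|X(j)\|\ge\Gamma^j\omega/2$ for all $j$.*

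In Section 5 we join the amplifier and the circuit.

**Theorem 2.5.** *Suppose that $(\alpha_-,\alpha_+)$ has an amplifier, and let $\varepsilon\in(0,1)$ be rational. From $\mathcal M$ one can compute an instance with the following properties.*

1. *If $\mathcal M$ halts, the instance is stable at every $\alpha\in(0,\alpha_+]$.*
2. *Otherwise, for $\alpha=\alpha_-$ and standard Gaussian $x(0)$, the trajectory diverges exponentially with probability at least $1-\varepsilon$.*

## 3. Properties of $T_\alpha$ and construction of amplifiers

*Proof of Proposition 2.1.* (1) All slopes of the $\varphi_i$ have modulus less than $1$, and $\|W\|=1$. Hence $T_\alpha$ is a contraction, as in [5].

(2) If all costs are $f^{L,L}$, then $T_\alpha(\pm\mathbf 1)=\mp\mathbf 1$, so the instance is not stable.

In general $|\varphi_i(x)|\le|x|$, with equality at $x\ne0$ only if $f_i$ has curvature $L$ on the side of $x$. By Jensen's inequality, $\|Wv\|_2\le\|v\|_2$. Equality forces $v$ to be constant on each in-neighborhood, hence constant.

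So $\|T_\alpha(z)\|_2=\|z\|_2>0$ implies that $z=c\mathbf 1$, that $T_\alpha(z)=-c\mathbf 1$, and that all costs have curvature $L$ on the side of $c$. If some cost differs from $f^{L,L}$, we therefore have $\|T_\alpha^2(z)\|_2<\|z\|_2$ for all $z\neq0$. Compactness of the sphere and homogeneity give stability.

(3) Each $\varphi_i$ is nonincreasing, so $T_\alpha$ reverses the coordinatewise order. For $z\ge0$ we get $T_\alpha(z)\le0$ and $T_\alpha^2(z)=Qz\ge0$. Since $Q$ is nonnegative, $\|T_\alpha^{2t}(\mathbf 1)\|=\|Q^t\|$. This proves necessity.

Conversely, let $Q$ have spectral radius less than $1$. The orbits of $\mathbf 1$ and of $T_\alpha(-\mathbf 1)\ge0$ then decay geometrically. If $\|z\|\le1$, then $T_\alpha^t(z)$ lies between $T_\alpha^t(\mathbf 1)$ and $T_\alpha^t(-\mathbf 1)$, which gives stability. Finally, $Q\mathbf 1\ge\mathbf 1$ when $\alpha\ge2/\mu$. ∎

*Proof of Theorem 2.3 for Case 1.* Take $N=1$ and $\theta=1/(\alpha_-L-1)\in(0,1)$. Put $r=(1-\theta)(1-\alpha_-\mu)\in(0,1)$. Then $G(\alpha_-)=1+r$ and $P(\alpha_-)=-1+r$. Since $P$ is affine and $P(0)=1$, we have $|P|<1$ on $(0,\alpha_-]$. ∎

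*Proof of Theorem 2.3 for Case 2.* Both conditions in Definition 2.2 are open in $(\theta_j)$, so it suffices to find real $\theta_j\in[0,1]$.

Put $J=\lceil48/\varepsilon^2\rceil$ and $C=\lceil2/\varepsilon\rceil$. Then $2J^2\le\kappa$ and $C+1<4/\varepsilon$. Let $\mathcal T_J$ be the Chebyshev polynomial of degree $J$, and write
$$\mathcal T_J(1-2x)=\prod_{j=1}^J(1-x/x_j),\qquad x_j\in(0,1).$$
Differentiation at $0$ gives $\sum_j1/x_j=2J^2$. Define
$$\theta_j=\frac{1/x_j-1}{\kappa-1}\in[0,1]\qquad(1\le j\le J),$$
and append $CJ$ zeros, so that $N=(C+1)J$. With $x=\alpha\mu$ we obtain
$$P(\alpha)=\mathcal T_J(1-2x)\,(1-x)^{CJ}.$$
For $0<x\le1$ this has modulus at most $(1-x)^{CJ}<1$. For $1\le x\le2-\varepsilon$ its modulus is at most
$$\mathcal T_J(3)(1-\varepsilon)^{CJ}\le(6e^{-2})^J<1 .$$

At $\alpha_-=(2+\varepsilon)/L$ we have
$$G_\theta(\alpha_-)=1+\theta\varepsilon-(1-\theta)\frac{2+\varepsilon}\kappa\ge(1+\theta\varepsilon)\Big(1-\frac3\kappa\Big).$$
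Also $\sum_j\theta_j=(2J^2-J)/(\kappa-1)\ge J^2/\kappa$. Using $\log(1+\theta\varepsilon)\ge\theta\varepsilon/2$ and $\log(1-3/\kappa)\ge-6/\kappa$, we conclude that
$$\log G(\alpha_-)\ge\frac{\varepsilon J^2}{2\kappa}-\frac{6(C+1)J}\kappa>\frac J\kappa\Big(\frac{\varepsilon J}2-\frac{24}\varepsilon\Big)\ge0 .\qquad∎$$

## 4. Simulation of a counter machine by a circuit

This section proves Theorem 2.4. We first replace $\mathcal M$ by a machine whose behavior is controlled from every configuration.

A *stack machine* has six stacks over a finite alphabet $\Sigma$. In one step it reads the tuple $a\in\Sigma^6$ of top symbols. It then either halts or replaces each $a_i$ by a word of length at most two determined by $a$. A finite control can be stored as the top symbol of the first stack.

**Lemma 4.1.** *From $\mathcal M$ one can compute a stack machine $\mathcal S$ and an initial configuration, with one symbol on each stack, such that:*

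1. *If $\mathcal M$ halts, the number of steps made by $\mathcal S$ is bounded uniformly over all configurations in $(\Sigma^{\mathbb N})^6$.*
2. *Otherwise $\mathcal S$ runs forever from the initial configuration, and no stack becomes empty.*

*Proof.* We may assume that the initial state of $\mathcal M$ is not its halting state. Besides the control, $\mathcal S$ has stacks $S_0,S_1,R_1,R_2,E$. The alphabet includes a token $\bullet$ and a marker $\#$. The counters of $\mathcal M$ are the numbers of consecutive tokens on top of $R_1$ and $R_2$. In the following program, $\{U,V\}=\{S_0,S_1\}$.

> **Main.** Repeat forever: push $\bullet$ on $S_0$; Run$(S_0,S_1)$.
>
> **Run$(V,U)$.**
> 1. Push $\#$ on $U,R_1,R_2$. Set the state $q$ of $\mathcal M$ to its initial state.
> 2. While the top of $V$ is $\bullet$: Run$(U,V)$; Check; move a token from $V$ to $U$; Advance.
> 3. While the top of $U$ is $\bullet$: move a token from $U$ to $V$; Undo; Run$(U,V)$; Check.
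> 4. Pop $U,R_1,R_2$ and return.

The operations have the following meanings.

- *Check* halts $\mathcal S$ unless the top of $V$ is a token.
- *Advance* executes one instruction of $\mathcal M$ and records the old state and the counter change on $E$. It halts $\mathcal S$ if the halting state of $\mathcal M$ has been reached.
- *Undo* pops such a record and reverses the instruction.
- A *call* pushes its call site and $q$ on $E$. A *return* pops this symbol, restores $q$, exchanges the roles of $S_0$ and $S_1$, and resumes after that site.

The control stores $q$, the program position, and which stack is $V$. A symbol of an unexpected kind halts $\mathcal S$. Initially the control is at Main and the other stacks contain $\#$.

The *budget* of a call Run$(V,U)$ is the number of consecutive tokens on top of $V$, possibly infinite. A call with finite budget $j$ makes only calls with budgets less than $j$. By induction on $j$, it halts $\mathcal S$ if $\mathcal M$ halts within $j$ steps. Otherwise it performs $j$ steps of a fresh copy of $\mathcal M$, undoes them, and returns with all stacks restored. The initial markers are never popped, so (2) follows. A call with infinite budget makes only calls with finite budgets, so it also halts $\mathcal S$ if $\mathcal M$ halts.

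Now let $\mathcal M$ halt after $T$ steps, and suppose that $\mathcal S$ has an infinite run from some configuration. Every call made in this run has budget less than $T$ and returns without changing anything. We may thus treat these calls as empty operations. The run never reaches Main, since the budgets there increase without bound. It therefore starts inside an activation of Run.

Let $u,v\in\mathbb N\cup\{\infty\}$ count the tokens on top of $U,V$ in the current activation. Each pass through line 2 makes a call with budget $u$ and then increases $u$. Each pass through line 3 decreases $u$ and then makes a call with budget $u$. All these budgets are less than $T$, so both loops terminate. The activation therefore returns into another activation, and this repeats forever.

Each of these later activations is entered at a Check, so $v\ge1$ on entry. Moving tokens preserves $u+v$, and $u=0$ when line 4 is reached. Since a return exchanges $U$ and $V$, the entry values satisfy $u_{\rm next}\ge u+1$. Hence some activation is entered with $u\ge T+1$. Its next call has budget at least $T$, a contradiction.

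Thus every run is finite. The configurations that survive $t$ steps form a decreasing sequence of closed subsets of the compact space $(\Sigma^{\mathbb N})^6$. Their intersection is empty, so one of them is empty. ∎

We next encode stacks by real numbers. Identify $\Sigma$ with $\{0,\dots,|\Sigma|-1\}$, put $\beta=2|\Sigma|+1$, and define
$$\psi_c(x)=\frac{x+2c+1}\beta\qquad(c\in\Sigma).$$
The intervals $\psi_c([0,1])$ lie in $[1/\beta,1-1/\beta]$ and are separated by gaps of length $1/\beta$. For a word $w=c_1\cdots c_d$, written from the top, let $\psi_w=\psi_{c_1}\circ\dots\circ\psi_{c_d}$. The *code* of $w$ is $\psi_w(1/2)$.

Below, $a$ ranges over the tuples on which $\mathcal S$ does not halt. Let $\mathcal Q_a=\prod_i\psi_{a_i}([0,1])$. This cube has radius $1/(2\beta)$, and we call its center $o_a$. If $a_i$ is replaced by $w_i$, define the affine map $g_a$ by
$$g_{a,i}(p)=\psi_{w_i}(\psi_{a_i}^{-1}(p_i)).$$
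On the disjoint union $\mathcal Q=\bigcup_a\mathcal Q_a$, these maps define $g:\mathcal Q\to[0,1]^6$. It sends the code of a configuration to the code of its successor. The code $p_*$ of nonempty finite stacks with top symbols $a$ satisfies
$$\|p_*-o_a\|\le\frac1{2\beta}-\frac1{\beta^2}.\tag{4.1}$$

Every $x\in[0,1]$ can also be decoded into an infinite word. Set $\operatorname{dec}(\psi_c(x))=c\operatorname{dec}(x)$, and decode points outside the intervals as $000\cdots$. For $p\in\mathcal Q$, the configuration $\operatorname{dec}(g(p))$ is the successor of $\operatorname{dec}(p)$. Lemma 4.1 therefore gives:

$(*)$ *If $\mathcal M$ halts, there is $T$ such that no $p$ has $p,g(p),\dots,g^{T-1}(p)$ all in $\mathcal Q$.*

We now extend $g$ to a continuous homogeneous map. For $p\in\mathbb R^6$ and $s\ge0$, put
$$
\begin{aligned}
\hat g_i(p,s)&=\max_a\Big\{s\,g_{a,i}(p/s)-\beta^2\Big(\|p-so_a\|-\frac s{2\beta}\Big)_+\Big\},\\
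Z(p,s)&=2\beta^2\min_a\Big(\|p-so_a\|-\frac s{2\beta}+\frac s{2\beta^2}\Big)_+ .
\end{aligned}
$$
Here $s\,g_{a,i}(p/s)$ is read as a linear function of $(p,s)$. For $s>0$ we have:

- **(a)** If $p/s\in\mathcal Q$, then $\hat g(p,s)=s\,g(p/s)$. Indeed $g_{a,i}\le\beta$ on $[0,1]^6$, and each cube not containing $p/s$ incurs a penalty of at least $\beta s$.
- **(b)** If $p/s\notin\mathcal Q$, then $Z(p,s)>s$.
- **(c)** If $\|p/s-o_a\|\le\frac1{2\beta}-\frac1{2\beta^2}$ for some $a$, then $Z(p,s)=0$.

Define $\Xi:\mathbb R^8\to\mathbb R^8$, $(p,s,e)\mapsto(p',s',e')$, by
$$
\begin{aligned}
p_i'&=\min\{\hat g_i(p,s_+)_+,\ s_+\},\\
s'&=\min\{s_+,\ (2s_+-e)_+\},\\
e'&=\min\{2s_+,\ Z(p,s_+)+4(e-s_+/2)_+\}.
\end{aligned}
$$
The coordinate $s$ is a scale and $e$ is an alarm. Note that $\|\Xi(\xi)\|\le2\|\xi\|$.

**Lemma 4.2.** *If $\mathcal M$ halts, some iterate of $\Xi$ is identically zero.*

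*Proof.* Call $\xi=(p,s,e)$ *alive* if $s>0$ and $e<s$. If $s\le0$, then $\Xi(\xi)=0$. If $e\ge s>0$, then $e'=2s\ge2s'$, so the scale of $\Xi^2(\xi)$ is zero. Thus $\Xi^3(\xi)=0$ whenever $\xi$ is not alive.

If $\xi$ and $\Xi(\xi)$ are both alive, then $s'=s$ and $Z(p,s)<s$. By (b) and (a), $p/s\in\mathcal Q$ and $p'/s'=g(p/s)$. By $(*)$, the points $\xi,\dots,\Xi^T(\xi)$ cannot all be alive. Hence $\Xi^{T+3}=0$. ∎

Let $p_*(0)$ be the code of the initial configuration. Put $\xi_*=(p_*(0),1,0)$ and $\eta=1/(16\beta^2)$.

**Lemma 4.3.** *Suppose that $\mathcal M$ does not halt. Let $\zeta(0)=\xi_*+r(0)$ and $\zeta(j)=\Xi(\zeta(j-1))+r(j)$ for $j\geq1$, where $\|r(j)\|\le\eta(2\beta)^{-j}$. Then the scale of $\zeta(j)$ is at least $1/2$ for all $j$.*

*Proof.* Write $\zeta(j)=(p(j),s(j),e(j))$. Let $p_*(j)$ be the code of the configuration of $\mathcal S$ at time $j$, and let $d_i(j)\in[1,j+1]$ be its stack heights. Put
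$$\Delta_i(j)=\beta^{d_i(j)}\Big|\frac{p_i(j)}{s(j)}-p_{*,i}(j)\Big|.$$
We prove by induction that
$$s(j)\ge1-\eta\sum_{l=0}^j2^{-l},\qquad|e(j)|\le\eta,\qquad\Delta_i(j)\le4\eta\beta\sum_{l=0}^j2^{-l}.\tag{4.2}$$

Adding $r(j)$ to a point with $p/s\in[0,1]^6$ changes $p/s$ by at most $4\|r(j)\|$, provided the new scale is at least $1/2$. It therefore adds at most $4\beta^{j+1}\|r(j)\|\le4\eta\beta2^{-j}$ to $\Delta_i$. This gives (4.2) for $j=0$.

Assume (4.2) at time $j$. Since $d_i(j)\ge1$,
$$\|p(j)/s(j)-p_*(j)\|\le8\eta=\frac1{2\beta^2}.$$
By (4.1), the points $p(j)/s(j)$ and $p_*(j)$ lie in the same cube, and (c) applies. Since $e(j)\le s(j)/2$, we get
$$\Xi(\zeta(j))=\big(s(j)\,g(p(j)/s(j)),\ s(j),\ 0\big).$$
On this cube, the $i$-th coordinate of $g$ has slope $\beta^{d_i(j)-d_i(j+1)}$. The exact step therefore leaves $\Delta_i$ unchanged. Adding $r(j+1)$ gives (4.2) at time $j+1$. ∎

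*Proof of Theorem 2.4.* Put $M=4/(\eta\tau)$ and $\Gamma_0=4\beta/\eta$. On $\mathbb R\times\mathbb R^8$ define
$$\Phi(x,\xi)=\big(0,\ \Xi(\xi)+M|x|\xi_*\big).$$
This map is built from rational linear maps, positive parts, maxima and minima. The identities $Bu=Bu_+-Bu_-$ and $\max(x,y)=y+(x-y)_+$ turn it into a circuit. We pad the matrices with zeros to a common width $k$. The extra input coordinates are ignored, and the extra outputs are zero.

The first coordinate vanishes after one application of $\Phi$, so (1) follows from Lemma 4.2.

For (2), let $(x(j),\xi(j))$ be the first nine coordinates of $\Gamma^{-j}X(j)$, and put $\zeta(j)=\xi(j+1)/(M\omega)$. By homogeneity, $\zeta$ satisfies the recursion of Lemma 4.3 with
$$\|r(0)\|\le\frac{2\|\xi(0)\|+\nu}{M\omega}\le\frac2{M\tau}+\frac1{\Gamma_0}\le\eta .$$
For $j\ge1$ we have $|x(j)|\le\Gamma^{1-j}\nu$. Since $\Gamma\ge2\beta$, it follows that
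$$\|r(j)\|\le\frac{M\Gamma^{1-j}\nu+\Gamma^{-j}\nu}{M\omega}\le\frac{2\Gamma^{1-j}}{\Gamma_0}\le\eta(2\beta)^{-j}.$$
Lemma 4.3 gives $\|X(j+1)\|\ge\Gamma^{j+1}M\omega/2$. As $M\ge1$ and $\|X(0)\|\ge\omega$, this proves (2). ∎

## 5. Realization of the circuit by the gradient-push algorithm

In this section we prove Theorem 2.5 and then the results of the introduction.

Fix an amplifier and a rational $\bar P<1$ bounding $|P|$ on $[2/L,\alpha_+]$. Apply Theorem 2.4 with $\tau=\varepsilon/12$, and let the integer $K\ge1$ bound the moduli of all entries of the $B_l,B_l'$. Set
$$\Lambda=\alpha_+L,\qquad\gamma(\alpha)=\frac{\alpha(L-\mu)}{4kK},$$
$$C_0=1+\Lambda^{1+h+2N},\qquad C_1=h\Lambda\Big(2kK\max\Big\{1,\frac2{\gamma(\alpha_-)}\Big\}\Big)^h .$$
For $\alpha\le\alpha_+$, every $\varphi_i$ is $\Lambda$-Lipschitz.

Choose a positive even integer $\ell$ such that, with $H=\ell N+h$,
$$\Lambda^{1+h}\bar P^\ell\le\frac14,\qquad G(\alpha_-)^\ell\gamma(\alpha_-)^h\ge2\Gamma_0,\qquad\varepsilon G(\alpha_-)^\ell\ge8\Gamma_0C_0C_1\sqrt{\frac{40Hk}\varepsilon}.\tag{5.1}$$
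All large even $\ell$ qualify, because $H$ grows only linearly in $\ell$. Then choose $m$ so that all the node counts below are integers and $\delta=2/(m+2)$ satisfies
$$2\delta(H+1)\Lambda^{H+1}\le\tfrac14 .\tag{5.2}$$
In particular $(1-\delta)^H\ge1/2$. These choices are computable from $\mathcal M$.

**Layers.** Arrange $H$ layers in a cycle. Each layer has $k$ *cells* of $m$ *nodes*. Every node $v$ receives a cost $f_v$, a sign $\sigma_v$ and a target cell in the next layer. We write $v\to v'$ if $v'$ lies in the target cell of $v$.

The first $\ell N$ layers are *amplifier layers*. They form $\ell$ blocks, each with parameters $\theta_1,\dots,\theta_N$. In a layer with parameter $\theta$, all nodes of cell $a$ target cell $a$. Of these nodes, $\theta m$ have cost $f^{L,L}$ and sign $-1$. The others have cost $f^{\mu,\mu}$ and sign $+1$.

The last $h$ layers are *circuit layers*. Consider the one corresponding to $\Phi_l(u)=Bu_++B'u_-$. For each pair $(a,b)$, a group of $m/k$ nodes of cell $b$ targets cell $a$. Half of this group has each sign. Within the group:

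- $|B_{ab}|m/(4kK)$ nodes of sign $-\operatorname{sgn}B_{ab}$ have cost $f^{L,\mu}$;
- $|B'_{ab}|m/(4kK)$ other nodes of sign $\operatorname{sgn}B'_{ab}$ have cost $f^{\mu,L}$;
- the remaining nodes have cost $f^{\mu,\mu}$.

Each of the first two counts is at most $m/(4k)$, so the assignment is possible. Every cell is the target of exactly $m$ nodes.

**Agents.** Each node $v$ gives two agents $(v,s)$, $s=\pm1$, with costs $x\mapsto f_v(sx)$. Agent $(v,s)$ sends to $(v,1)$, to $(v,-1)$, and to $(v',\sigma_vs)$ whenever $v\to v'$.

All in-degrees and out-degrees equal $m+2$. From any node one reaches a whole cell of a circuit layer, then the whole next layer, and then every node. The two agents of a node are joined in both directions. Thus Assumptions 1 and 2 hold.

Write $z_{(v,s)}=c_v+su_v$. We call $c$ the *mean* and $u$ the *difference*.

**Lemma 5.1.** *Let $\alpha\le\alpha_+$. For $t\ge1$,*
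$$
\begin{aligned}
c_{v'}(t+1)&=\frac1{m+2}\Big(\sum_{v\to v'}\lambda_v(t)c_v(t)+2\lambda_{v'}(t)c_{v'}(t)\Big),\\
u_{v'}(t+1)&=\frac1{m+2}\sum_{v\to v'}\sigma_v\big(\varphi_v(u_v(t))+r_v(t)\big),
\end{aligned}\tag{5.3}
$$
*where $|\lambda_v|\le\Lambda$ and $|r_v|\le\Lambda|c_v|$. If $f_v$ is quadratic, then $\lambda_v$ is the slope of $\varphi_v$ and $r_v=0$.*

*Moreover, $u(t)$ is constant on cells, so its restriction to a layer is a vector $X\in\mathbb R^k$. In one step this vector passes to the next layer and becomes*
$$(1-\delta)G_\theta(\alpha)X\qquad\text{or}\qquad(1-\delta)\big(\gamma(\alpha)\Phi_l(X)+\bar r\big)\tag{5.4}$$
*for an amplifier layer or a circuit layer, respectively, where $\|\bar r\|\le\Lambda\|c(t)\|$.*

*Proof.* After its gradient step, agent $(v,s)$ holds
$$s\varphi_v(u_v+sc_v)=\lambda_vc_v+s\big(\varphi_v(u_v)+r_v\big),$$
where
$$\lambda_vc_v=\frac{\varphi_v(u_v+c_v)-\varphi_v(u_v-c_v)}2,\qquad r_v=\frac{\varphi_v(u_v+c_v)+\varphi_v(u_v-c_v)}2-\varphi_v(u_v).$$
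The stated properties of $\lambda_v$ and $r_v$ follow, and averaging over in-neighbors gives (5.3).

The step $z(1)=Wx(0)$ has the same form with $\varphi_v$ replaced by the identity. The second line of (5.3) depends on $v'$ only through its cell, so $u(t)$ is constant on cells for $t\ge1$.

The first formula in (5.4) is the definition of $G_\theta$. For the second, note that the costs $f^{\mu,\mu}$, $f^{L,\mu}$ and $f^{\mu,L}$ give
$$\varphi(x)-(1-\alpha\mu)x=0,\qquad-\alpha(L-\mu)x_+,\qquad\alpha(L-\mu)x_-,$$
respectively. The terms $(1-\alpha\mu)x$ cancel within each group, because its signs sum to zero. Hence the sum of $\sigma_v\varphi_v(X_b)$ over the group $(a,b)$ is
$$m\gamma(\alpha)\big(B_{ab}(X_b)_++B'_{ab}(X_b)_-\big).$$
Summing over $b$ and dividing by $m+2$ gives the formula. ∎

The next lemma shows that the mean decays whatever the difference does.

**Lemma 5.2.** *For $\alpha\in[2/L,\alpha_+]$ and $t\ge1$,*
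$$\|c(t)\|\le C_0\,2^{-\lfloor(t-1)/(H+1)\rfloor}\|c(1)\| .$$

*Proof.* Let $\Pi_{v'v}=1/m$ if $v\to v'$ and $0$ otherwise, and let $D(t)=\operatorname{diag}(\lambda_v(t))$. By (5.3),
$$c(t+1)=\big((1-\delta)\Pi+\delta I\big)D(t)\,c(t).$$

First consider a product of $j\le H+1$ consecutive matrices $\Pi D(t)$. The first factor has norm at most $\Lambda$ and produces a vector that is constant on cells. Each further factor moves the content of every layer to the next layer. An amplifier layer multiplies this content by $P_\theta(\alpha)$. A circuit layer increases its norm by a factor of at most $\Lambda$.

A cyclic interval of at most $H$ layers consists of complete blocks, at most $2N$ other amplifier layers, and at most $h$ circuit layers. The product therefore has norm at most $\Lambda^{1+h+2N}$. When $j=H+1$, every layer is traversed exactly once after the first factor. The norm is then at most $\Lambda^{1+h}\bar P^\ell\le1/4$.

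Replacing $\Pi$ by $(1-\delta)\Pi+\delta I$ changes each factor by at most $2\delta\Lambda$, and all factors have norm at most $\Lambda$. By (5.2), the product changes by at most $2\delta j\Lambda^j\le1/4$. The true products thus have norm at most $C_0$, and at most $1/2$ when $j=H+1$. ∎

*Proof of Theorem 2.5.* Put
$$\Gamma(\alpha)=(1-\delta)^HG(\alpha)^\ell\gamma(\alpha)^h .$$
This number is nonnegative because $\ell$ is even.

(1) Suppose that $\mathcal M$ halts, so that $\Phi^T=0$ for some $T$. By Proposition 2.1 we may assume $\alpha\in[2/L,\alpha_+]$.

Let $\Psi$ be the update of $u$ in (5.3) with all $r_v=0$, acting on vectors that are constant on cells. It is $\Lambda$-Lipschitz and moves the contents of different layers independently. By (5.4), a full turn starting at the first circuit layer applies $\Gamma(\alpha)\Phi$. Hence $\Psi^{T'}=0$ for $T'=(T+1)H$.

Comparing $u(t+T')$ with $\Psi^{T'}(u(t))=0$ gives
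$$\|u(t+T')\|\le\sum_{j=0}^{T'-1}\Lambda^{T'-j}\|c(t+j)\|\qquad(t\ge1).$$
Together with Lemma 5.2, this proves stability.

(2) Suppose that $\mathcal M$ does not halt, and let $\alpha=\alpha_-$. Let $U\in\mathbb R^k$ be the difference in layer $1$ at time $1$. Let $X(j)$ be the difference in the first circuit layer at time $1+\ell N+jH$. By (5.4),
$$X(0)=(1-\delta)^{\ell N}G(\alpha_-)^\ell\,U .\tag{5.5}$$

Follow $X(j)$ through the circuit layers, and divide its value after $l$ of them by $((1-\delta)\gamma)^l$, where $\gamma=\gamma(\alpha_-)$. The $l$-th layer then applies $\Phi_l$ with an error of at most $\max\{1,2/\gamma\}^h\Lambda\sup_t\|c(t)\|$. Each $\Phi_l$ is $2kK$-Lipschitz, and the amplifier layers add no error. Therefore (2.1) holds with
$$\Gamma=\Gamma(\alpha_-)\ge\Gamma_0,\qquad\nu=C_0C_1\|c(1)\|,$$
by (5.1) and Lemma 5.2.

It remains to check the conditions on $X(0)$. The means and differences of $x(0)$ are independent centered Gaussians of variance $1/2$. Distinct cells receive from disjoint sets of nodes. So $U_1,\dots,U_k$ are independent centered Gaussians of variance $\varsigma^2=m/(2(m+2)^2)$.

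Each $c_v(1)$ is the sum of a term of variance $\varsigma^2$ shared by its cell and a term of variance $4\varsigma^2/m$. There are $Hk$ cells and $Hkm$ nodes, so
$$\mathbb E\|c(1)\|^2\le2Hk\varsigma^2+8Hk\varsigma^2=10Hk\varsigma^2 .$$
The Cauchy law of $U_1/U_a$, the bound on the Gaussian density, and Markov's inequality give, respectively,
$$
\begin{aligned}
\mathbb P\Big(|U_1|<\tau\max_{2\le a\le9}|U_a|\Big)&\le\frac{16\tau}\pi\le\frac\varepsilon2,\\
\mathbb P\big(|U_1|<\varepsilon\varsigma/4\big)&\le\frac\varepsilon4,\\
\mathbb P\big(\|c(1)\|>\varsigma\sqrt{40Hk/\varepsilon}\big)&\le\frac\varepsilon4 .
\end{aligned}
$$
Outside these three events, (5.5) and (5.1) yield $|X_1(0)|\ge\tau\max_{2\le a\le9}|X_a(0)|$ and
$$|X_1(0)|\ge\tfrac18\,\varepsilon\varsigma\,G(\alpha_-)^\ell\ge\Gamma_0\nu .$$
Theorem 2.4 now gives
$$\|z(1+\ell N+jH)\|\ge\|X(j)\|\ge2^{j-1}|X_1(0)|>0 .$$
Since $\|z(t+1)\|\le\Lambda\|z(t)\|$, the growth extends to the intermediate times, and $\liminf_t\|z(t)\|^{1/t}\ge2^{1/H}$. ∎

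We can now prove the results of the introduction.

*Proof of Theorem 1.2.* Apply Theorem 2.5 with the amplifier from Case 2 of Theorem 2.3. ∎

*Proof of Corollary 1.3.* Run a safe rule on the instance of Theorem 1.2. If $\mathcal M$ does not halt, then $\hat\alpha\le\alpha_{GP}\le(2+\varepsilon)/L$. If $\mathcal M$ halts, then $\alpha_{GP}\ge(2-\varepsilon)/\mu$. If the rule returned $\hat\alpha>(2+\varepsilon)/L$ for every halting machine, it would decide the halting problem. So the required instance exists. Finally,
$$\frac{2+\varepsilon}L=\Big(1+\frac\varepsilon2\Big)\Big(1+\frac1\kappa\Big)\alpha_0\le(1+\varepsilon)\alpha_0 .\qquad∎$$

*Proof of Theorem 1.4.* For $\alpha\notin(2/L,1/\mu)$, Proposition 2.1 gives a decision procedure, since one can decide whether a rational matrix has spectral radius less than $1$.

For $\alpha\in(2/L,1/\mu)$, apply Theorem 2.5 with $\varepsilon=1/2$ and the amplifier from Case 1. The resulting instance is stable at $\alpha$ if and only if $\mathcal M$ halts, so stability is undecidable.

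Suppose that a computable bound $B$ existed. Run $\mathcal M$, and in parallel search this instance for a rational $x(0)$ and a time $t$ with $\|z(t)\|>B(n)\|x(0)\|$. If $\mathcal M$ halts, no such pair exists. Otherwise one exists, by divergence and the continuity of $z(t)$ in $x(0)$. Exactly one of the two processes terminates, which would decide the halting problem. ∎

## 6. Examples

Theorem 2.5 already applies at moderate condition numbers, with amplifiers of length $N=1$. The values below are exact.

**A single stepsize.** Let $\mu=1$ and $L=4$, so that $\alpha_0=2/5$. Stability is undecidable precisely for the rational stepsizes in $(1/2,1)$. At $\alpha=3/4$, the choice $\theta=1/2$ gives $G=9/8$ and $P=-7/8$.

**A gap of a factor 17.** Let $\mu=1$ and $L=100$, so that $\alpha_0=2/101$. For $\theta=1/40$ we have
$$G\Big(\frac1{30}\Big)=\frac{1201}{1200},\qquad P\Big(\frac{17}{30}\Big)=-\frac{1163}{1200}.$$
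Since $P$ is affine and $P(0)=1$, this is an amplifier for $(1/30,17/30)$. Hence no algorithm distinguishes instances with $\alpha_{GP}\le1/30$ from instances with $\alpha_{GP}\ge17/30$.
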